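# On minimax rates for densities of subanalytic functions of observations at regular values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the density of $q(X_1,\dots,X_m)$ at a point $z$ from $n$ independent observations whose density lies in a given Hölder ball on $[0,1]$. The known function $q$ is continuously differentiable and subanalytic, for example real analytic. The point $z$ is a regular value, which excludes finitely many points of the range. No integrability condition is imposed. For every $m\ge2$ and every smoothness $s>0$, the minimax risk is the sum of two geometric terms, one for single observations and one for pairs, up to constants and a factor $\log^6 n$ on the second term. At a critical value this can fail by a power of $n$. For $s>1/4$ the first term is the exact rate. If in addition this rate is parametric up to logarithms, we obtain a locally asymptotically minimax estimator. For the sum of two squares its variance is $1/(2s+1)$ times the efficiency bound for densities of bounded variation.

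*Key words:* Local U-statistic, minimax rate, local asymptotic minimaxity, nonstandard convergence rates, subanalytic set

## 1. Introduction

Let $X_1,\dots,X_n$ be a sample from an unknown density $f$, and let $q$ be a known function of $m$ variables. The local U-statistic of Frees (1994) estimates the density of $q(X_1,\dots,X_m)$ by applying a kernel to the values of $q$ at all $m$-tuples of observations. It can converge at the rate $n^{-1/2}$; functional limit theorems are in Schick and Wefelmeyer (2004) and Giné and Mason (2007). These results need square-integrability of the conditional density of $q(X_1,\dots,X_m)$ at $z$ given one observation, and enough smoothness to control the bias.

Schick and Wefelmeyer (2009a, b) studied $|X_1|^\nu+|X_2|^\nu$ for densities of bounded variation. Here square-integrability typically fails for $\nu\ge2$. They obtained errors of order $\sqrt{\log n/n}$ for $\nu=2$ and $O_P(n^{-1/\nu})$ for $\nu>2$. Schick and Wefelmeyer (2012) proved efficiency for $\nu=2$. A different obstruction appears for $X_1-X_2$, whose density at zero is $\int f^2$. The conditional densities are then bounded, but for Hölder smoothness $s<1/4$ the best rate is $n^{-4s/(4s+1)}$; see Bickel and Ritov (1988) and Birgé and Massart (1995).

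These examples raise the question of the best rate for a general transformation. The target is a polynomial of degree $m$ in $f$ with a singular kernel, so one might expect a new obstruction at each order up to $m$. We show that, for subanalytic $q$ at a regular value and up to logarithmic factors, only the first two orders count. The rate is determined by the one- and two-dimensional marginals of the natural measure on the level set $\{q=z\}$. This set may be tangent to coordinate directions to any order.

The main step is Lemma 4. At each point of the level set we keep the two variables with the largest partial derivatives of $q$. In all other variables, $f$ can be replaced by an estimator at a cost of order $\sqrt{\log n/n}$, however degenerate $q$ is. The proof combines matrix concentration with an argument on gradients due to Kurdyka (1998). What remains is a quadratic functional. We split its kernel into a polylogarithmic number of parts, each of which has a matching lower bound.

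Several other ingredients have well-known origins. Random sign priors are used by Bickel and Ritov (1988) and Birgé and Massart (1995). Expansions around a pilot estimator with truncated higher-order terms are developed by Robins et al. (2008). Our minimum distance step follows Yatracos (1985). For the minimax theory of linear functionals see Donoho and Liu (1991). A smoothness-dependent constant at the rate $\sqrt{\log n/n}$ was found in Wicksell's problem by Golubev and Levit (1998).

Section 2 states the results. Sections 3 to 6 prove the general theorems. Section 7 treats sums of powers and gives a counterexample at a critical value.

## 2. Results

Fix $m\ge2$, $s>0$ and $L>1$, and put $d=\lceil s\rceil-1$. Let $\|f\|_{(s)}$ be the sum of $\|f\|_\infty$ and the Hölder seminorm of order $s-d$ of $f^{(d)}$ on $[0,1]$. The model $\mathscr F$ consists of the densities on $[0,1]$ with $\|f\|_{(s)}\le L$.

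We assume that $q$ is continuously differentiable near $[0,1]^m$ and that its graph over this cube is subanalytic. This covers all functions analytic near the cube and all $C^1$ semialgebraic functions. Put $\Sigma=\{x\in[0,1]^m:q(x)=z\}$. We call $z$ *regular* if $\nabla q\ne0$ on $\Sigma$, if $\Sigma$ meets the open cube, and if it meets the boundary in a set of surface measure zero. All but finitely many values in the range of $q$ are regular. **In Theorems 1 to 4, $z$ is regular.**

Let $\sigma$ be surface measure on $\Sigma$ divided by $|\nabla q|$. By the coarea formula, $q(X_1,\dots,X_m)$ has a density near $z$ which is continuous at $z$, with value

$$p(f)=\int f(x_1)\cdots f(x_m)\,d\sigma(x).\tag{2.1}$$

The minimax risk is

$$R_n=\inf_T\sup_{f\in\mathscr F}\big(E_f(T-p(f))^2\big)^{1/2}.$$

Positive constants $c,C$ may depend on $q,z,s,L$. Inequalities involving $n$ are meant for large $n$.

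Let $\mu$ be the sum of the $m$ one-dimensional marginals of $\sigma$. We show in Section 3 that $\mu$ has an analytic density $w$ outside a finite set $A$, and that

$$\sup_{|I|=t}\mu(I)\asymp t^\beta|\log t|^r,\qquad t\downarrow0,\tag{2.2}$$

for a rational $\beta\in[0,1]$ and an integer $r\ge0$. The supremum is over intervals. Define

$$\ell_n=\begin{cases}n^{-1/2},&\beta>1/2,\\ n^{-1/2}(\log n)^{r+1/2},&\beta=1/2,\\ n^{-(s+\beta)/(2s+1)}(\log n)^r,&\beta<1/2.\end{cases}$$

To describe the second term, choose $k$ distinct coordinates $i_1,\dots,i_k$ and lengths $H_1,\dots,H_k$. For each $j$ choose $N$ disjoint intervals $I_{j1},\dots,I_{jN}$ of length $H_j$ in $[0,1]$. We call

$$\mathcal C=\bigcup_{b=1}^N\{x:x_{i_j}\in I_{jb},\ j=1,\dots,k\}$$

a *$k$-chain*. Thus a 2-chain is a family of congruent rectangles whose projections on each axis are disjoint. With $v=H_1\cdots H_k$, the *weight* of the chain is

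$$\sigma(\mathcal C)\min\{v^s,(n^kNv)^{-1/2}\}.$$

Let $\rho_k(n)$ be the supremum of the weights of all $k$-chains. It depends only on the $k$-dimensional marginals of $\sigma$.

**Theorem 1.** *For every $s>0$,*

$$c\big(\ell_n+\rho_2(n)\big)\le R_n\le C\big(\ell_n+\rho_2(n)\log^6n\big).$$

*In particular, $R_n\asymp\ell_n$ whenever*

$$\rho_2(n)\log^6n=o(\ell_n).\tag{2.3}$$

*Condition (2.3) always holds if $s>1/4$.*

We turn to constants. The derivative of $p$ at $f$ is the measure $\mu_f$ given by

$$\int g\,d\mu_f=\sum_{j=1}^m\int g(x_j)\prod_{l\ne j}f(x_l)\,d\sigma(x).$$

Let $\psi_f$ be its density outside $A$. Let $h$ be a power of $1/2$ with $h\asymp n^{-1/(2s+1)}$, and let $B_n$ be the $h$-neighborhood of $A$. Put

$$\psi_{f,n}=\psi_f\mathbf 1_{B_n^c},\qquad S_n(f)=\frac1n\sum_{i=1}^n\big(\psi_{f,n}(X_i)-E_f\psi_{f,n}(X_1)\big).$$

**Theorem 2.** *Suppose that $\beta\ge1/2$ and that (2.3) holds. Then there is an estimator $\hat p$ with*

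$$\sup_{f\in\mathscr F}E_f\big(\hat p-p(f)-S_n(f)\big)^2=o(\ell_n^2).\tag{2.4}$$

*Let $f_0\in\mathscr F$ be positive with $\|f_0\|_{(s)}<L$. If $\beta>1/2$, assume that $\psi_{f_0}$ is not almost everywhere constant. Put $V_n=\operatorname{Var}_{f_0}\psi_{f_0,n}(X_1)$. Then $\sqrt{n/V_n}(\hat p-p(f_0))$ is asymptotically standard normal under $f_0$, and for every $\varepsilon>0$,*

$$\liminf_{n\to\infty}\ \inf_T\ \sup_{f\in\mathscr F,\ \|f-f_0\|_\infty\le\varepsilon}\frac n{V_n}E_f(T-p(f))^2\ge1.\tag{2.5}$$

*For $T=\hat p$ the corresponding upper limit tends to $1$ as $\varepsilon\downarrow0$.*

As the smoothness varies, there are only finitely many regimes.

**Theorem 3.** *There are finitely many triples $(a_i,b_i,c_i)$ of nonnegative numbers with $b_i+c_i>0$, depending only on $q$ and $z$, such that $R_n=n^{-\alpha(s)+o(1)}$ for every $s>0$, where*

$$\alpha(s)=\min\Big\{\frac12,\ \frac{s+\beta}{2s+1},\ \min_i\frac{a_i+b_is}{c_i+b_is}\Big\}.$$

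For sums of powers the exponent is explicit.

**Theorem 4.** *Let $q(x)=\sum_{j=1}^mx_j^{\nu_j}$ with rational $1\le\nu_1\le\dots\le\nu_m$, and let $0<z<1$. Put $\gamma_1=\sum_{j\ge2}1/\nu_j$, $\gamma_2=\sum_{j\ge3}1/\nu_j$ and*

$$\alpha_1=\min\Big\{\frac12,\frac{s+\gamma_1}{2s+1}\Big\},\qquad\alpha_2=\frac{4s+2\gamma_2}{4s+1}.$$

*If $\alpha_1<\alpha_2$, then (2.3) holds and $R_n\asymp n^{-\alpha_1}$, with an extra factor $\sqrt{\log n}$ when $\gamma_1=1/2$. Otherwise $cn^{-\alpha_2}\le R_n\le Cn^{-\alpha_2}\log^6n$.*

For the sum of two squares and $0<z<1$ we have $\psi_f(x)=f(\sqrt{z-x^2})/\sqrt{z-x^2}$ for $x<\sqrt z$. Theorem 2 applies for $s>1/4$, with

$$V_n\sim\frac{\log n}{2s+1}\cdot\frac{f_0^2(0)f_0(\sqrt z)}{2\sqrt z}.$$

The second factor is the bound of Schick and Wefelmeyer (2012). For $s\ge1$, where $\mathscr F$ consists of densities of bounded variation, their estimator therefore has efficiency $1/(2s+1)$ in $\mathscr F$. This is consistent with their theorem, because their least favorable submodel leaves every Hölder ball.

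Our estimator uses $s$ and $L$. We make no claim about its computational cost, or that the power $6$ is necessary.

## 3. Geometry of the level set

From now on *subanalytic* means globally subanalytic, and *definable* refers to the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ generated by the subanalytic sets and the exponential function. We use cell decomposition, definable choice, and the fact that definable functions of one variable are piecewise $C^1$ and monotone. In a definable family the numbers of pieces are uniformly bounded. See van den Dries and Miller (1996). We write $q_j=\partial q/\partial x_j$.

**Lemma 1.** *Up to a null set, $\Sigma$ is a finite disjoint union of subanalytic pieces of the following form, after a permutation of coordinates that depends on the piece. The piece is the graph $x_1=\varphi(x_2,\dots,x_m)$ of a $C^1$ function over an open set $U$ whose sections in the $x_2$-direction are intervals. On it, $d\sigma=a\,dx_2\cdots dx_m$ with $a$ bounded and subanalytic. Either $\varphi$ is constant, or $\partial_2\varphi\ne0$ and $|\partial_j\varphi|\le|\partial_2\varphi|$ on $U$ for $j\ge3$.*

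*Proof.* Partition $\Sigma\cap(0,1)^m$ according to the indices of the largest and second largest $|q_j|$, and according to whether the second largest vanishes. Call these indices 1 and 2. Apply cell decomposition in the order $x_3,\dots,x_m,x_2,x_1$. Since $q_1\neq0$, the cells are graphs. Those over cells that are not open are null. On the others, $\partial_j\varphi=-q_j/q_1$ and $a=1/|q_1|\le\sqrt m/|\nabla q|$. ∎

Comte, Lion and Rolin (2000) proved that the volume of the members of a subanalytic family of bounded sets is a polynomial in subanalytic functions of the parameter and their logarithms. By Lemma 1, this applies to the integral of a polynomial with respect to $\sigma$ over a box, as a function of the corners. Such integrals are therefore definable.

In particular, $x\mapsto\mu([0,x])$ is analytic outside a finite set $A$, which we take to contain 0 and 1. At distance $t$ on either side of a point of $A$, it is a polynomial in $\log t$ whose coefficients are convergent Puiseux series. Hence $w$ either vanishes there or is asymptotic to $ct^{b-1}|\log t|^k$, with $b>0$ rational and $k\ge0$ an integer. This proves (2.2), with $\beta=r=0$ if $\mu$ has an atom.

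Put $w_n=w\mathbf 1_{B_n^c}$. The same expansions give $\mu(B_n)\le Ch^\beta\log^rn$, $\|w_n\|_\infty\le Ch^{\beta-1}\log^rn$ and

$$h^s\mu(B_n)+n^{-1/2}\|w_n\|_2\le C\ell_n.\tag{3.1}$$

For $\beta\ge1/2$ they give

$$\|w_n\|_2^2\asymp n\ell_n^2,\qquad h\|w_n\|_\infty^2+\mu(B_n)^2/h=o(n\ell_n^2).\tag{3.2}$$

A 1-chain has mass at most $\mu(B_n)+\|w_n\|_2\sqrt{NH_1}$, and $\min\{H_1^s,(nH_1)^{-1/2}\}\le Ch^s$. Thus

$$\rho_1(n)\le C\ell_n.\tag{3.3}$$

The next lemma is a version of the argument behind the gradient inequality of Kurdyka (1998).

**Lemma 2.** *Let $\varphi_\theta$ be a definable family of $C^1$ functions with nonvanishing gradients on open subsets of $(0,1)^2$. For $t$ in the range of $\varphi_\theta$ put*

$$G_\theta(t)=\sup\{|\nabla\varphi_\theta(y)|^{-1}:\varphi_\theta(y)=t\}.$$

*Then $\sup_\theta\int G_\theta(t)\,dt<\infty$.*

*Proof.* For $M>0$ choose $y(t)$, definably in $(t,\theta,M)$, with $\varphi_\theta(y(t))=t$ and $|\nabla\varphi_\theta(y(t))|^{-1}\ge\frac12\min\{M,G_\theta(t)\}$. Differentiating the identity gives $|y'(t)|\ge\frac12\min\{M,G_\theta(t)\}$ outside a finite set. The coordinates of $y$ are bounded and piecewise monotone, with a number of pieces bounded in $\theta$ and $M$. Hence $\int|y'|\le C$. Let $M\to\infty$. ∎

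Write $\sigma_{jl}$ for the marginal of $\sigma$ in two distinct coordinates. A *dyadic* number is a power of $1/2$.

**Lemma 3.** *Let $h_1,h_2\ge cn^{-1/s}$ be dyadic and let $T$ be an interval. Consider the cells of the $h_1\times h_2$ grid on $[0,1]^2$ whose $\sigma_{jl}$-mass lies in $T$. They can be partitioned into at most $C\log^2n$ sets, each of whose unions is a 2-chain.*

*Proof.* The condition says that the lower left corner of the cell lies in a set from a fixed definable family. This set is a disjoint union of boundedly many sets $\{(x,y):x\in J,\ y\in E_x\}$, where $J$ and $E_x$ are intervals, possibly points, and the endpoints of $E_x$ are monotone in $x$. It suffices to treat one such set.

In each column the selected cells form an interval. Split it into maximal dyadic intervals; at most two have the same length. Fix a dyadic interval $K$ on the vertical axis. By monotonicity, the columns in which all of $K$ is selected are consecutive. The same holds for the parent of $K$. So the columns in which $K$ is maximal form at most two intervals. Split these into maximal dyadic intervals; at most four have the same length.

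We have partitioned the selected cells into dyadic rectangles of $O(\log^2n)$ shapes. A rectangle shares a projection with at most four others of the same shape. Greedy coloring splits the rectangles of each shape into at most five 2-chains. ∎

## 4. Lower bounds

The lower bounds use the positivity of $\sigma$ and none of its geometry.

**Proposition 1.** *Define $p$ by (2.1) for any finite nonzero measure $\sigma$ on $[0,1]^m$ that is singular with respect to Lebesgue measure. Then $R_n\ge c\rho_k(n)$ for $k=1,\dots,m$, and*

$$R_n\ge ch^s\Big(\sum_I\mu(I)^2\Big)^{1/2},\tag{4.1}$$

*where $I$ runs over a partition of $[0,1]$ into intervals of length $h$. Here $c$ may depend on $\sigma$.*

*Proof. Step 1: Poissonization.* Suppose $p$ were constant on the densities near $1$ in $\|\cdot\|_{(s)}$. Then $p(F)=p(1)(\int F)^m$ for all smooth $F$, so the symmetrization of $\sigma$ would be a multiple of Lebesgue measure. This is impossible. Hence $p$ is a nonconstant polynomial along some segment of positive densities in $\mathscr F$, and a two-point test gives $R_n\ge cn^{-1/2}$.

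Choose $c_0\le1/4$ such that $F/\int F\in\mathscr F$ whenever $\|F-1\|_{(s)}\le c_0$. Let $R_n^*$ be the minimax risk for $p(F)$ over these $F$ when we observe a Poisson process with intensity $2nF$. The number $Z$ of points is at least $n$ outside an exponentially unlikely event. Apply a bounded, nearly minimax estimator to $n$ randomly chosen points, and multiply it by $\min\{2,Z/(2n)\}^m$. Since $p$ is homogeneous, this shows

$$R_n^*\le C(R_n+n^{-1/2})\le CR_n.$$

*Step 2: first order.* For an interval $I$, let $\chi_I$ be a rescaling of a fixed smooth bump with values in $[0,1]$, equal to 1 on $I$ and supported in the concentric triple $I^*$. Take disjoint intervals of a common length $H$ and numbers $0\le a_I\le H^s$ with $nH\sum a_I^2\le C$. Put $\Delta=\kappa\sum a_I\chi_I$ with a small constant $\kappa$. The two intensities $2n(1\pm\Delta)$ are admissible, and their laws have total variation distance at most $1/2$. By positivity,

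$$p(1+\Delta)-p(1-\Delta)\ge2\kappa\sum a_I\mu(I).$$

So $R_n\ge c\sum a_I\mu(I)$. The choice $a_I=\min\{H^s,(nNH)^{-1/2}\}$ gives the case $k=1$. The choice $H=h$ and $a_I=h^s\mu(I)/(\sum_J\mu(J)^2)^{1/2}$ gives (4.1).

*Step 3: the priors.* Take a $k$-chain with $k\ge2$. If $nH_j^{2s+1}>1$ for some $j$, then deleting this coordinate does not decrease the weight. By induction we may assume $nH_j^{2s+1}\le1$ for all $j$. Choose $0<a_j\le\kappa H_j^s$ with

$$\prod_ja_j=\kappa^k\min\{v^s,(n^kNv)^{-1/2}\}.$$

Then $\zeta_j=nH_ja_j^2$ satisfies $\zeta_j\le\kappa^2$ and $N\prod_j\zeta_j\le\kappa^{2k}$.

Call $\bigcup_jI_{jb}^*$ the $b$-th block, and join two blocks if they intersect. Each tripled interval meets boundedly many tripled intervals that are at least as long. The graph thus has an orientation of bounded out-degree, and hence bounded chromatic number. We keep one color class that carries a fixed fraction of $\sigma(\mathcal C)$. Its blocks are disjoint. Put

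$$F=1+\sum_b\sum_j\epsilon_{jb}a_j\chi_{I_{jb}}.$$

Under the prior $\pi_\pm$ the sign vectors of different blocks are independent and uniform subject to $\prod_j\epsilon_{jb}=\pm1$. For small $\kappa$ all these $F$ are admissible.

Now $p(F)$ is a polynomial in the signs with nonnegative coefficients. The prior $\pi_+$ is uniform on a subgroup, and $\pi_-$ on a coset. A monomial therefore has mean 1 under $\pi_+$ or has mean 0 under both priors. Keeping only the monomials $\prod_j\epsilon_{jb}$, we get

$$E_+p(F)-E_-p(F)\ge c\,\sigma(\mathcal C)\prod_ja_j.\tag{4.2}$$

*Step 4: the mixtures are close.* Fix a block and put $\Delta_\theta=\sum_j\theta_ja_j\chi_{I_{jb}}$ for $\theta\in[-1,1]^k$. Let $E$ refer to intensity $2n$ on the block, with points $X$. The likelihood ratio is

$$\Lambda_\theta=e^{-2n\int\Delta_\theta}\prod_X(1+\Delta_\theta(X)).$$

Its prior averages $M_\pm$ satisfy

$$M_+-M_-=2^{1-k}\int_{[-1,1]^k}\partial_1\cdots\partial_k\Lambda_\theta\,d\theta.$$

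Each sign has mean zero. The inequality between arithmetic and geometric means thus gives $1/M_\pm\le\prod_X\omega(X)$, where $\omega=1+C(\sum_ja_j\chi_{I_{jb}})^2$. By the exponential formula for Poisson processes,

$$E\Big[\Lambda_\theta\Lambda_{\theta'}\prod_X\omega(X)\Big]=\exp\Big(2n\int\big[(\omega-1)(1+\Delta_\theta+\Delta_{\theta'})+\omega\Delta_\theta\Delta_{\theta'}\big]\Big).$$

We have $n\int(\omega-1)\le C\kappa^2$ and $n\int a_j^2\chi_{I_{jb}}^2\le3\zeta_j$. So the exponent is $O(\kappa^2)$. By the Cauchy–Schwarz inequality it is a quadratic polynomial with bounded coefficients in the variables $\sqrt{\zeta_j}\theta_j$ and $\sqrt{\zeta_j}\theta_j'$. Differentiating once in each $\theta_j$ and $\theta'_j$ gives the first of the bounds

$$E\frac{(M_+-M_-)^2}{M_+}\le C\prod_j\zeta_j,\qquad E\frac{\Lambda_\epsilon^2}{M_\pm}-1\le C\kappa^2.\tag{4.3}$$

The second follows by taking $\theta=\theta'=\epsilon$. Since the blocks are independent, the two mixtures of the full experiment have total variation distance at most $1/2$ for small $\kappa$.

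*Step 5: the prior variances.* By the second bound in (4.3) and the Cauchy–Schwarz inequality, the squared maximal correlation between the signs and the data of one block is at most $1/2$. The maximal correlation for a family of independent pairs is the largest of the individual ones (Witsenhausen, 1975). Hence, under either prior, the posterior mean of $p(F)$ has variance at most $\frac12\operatorname{Var}_\pm p(F)$. The Bayes risk is then at least $\frac12\operatorname{Var}_\pm p(F)$, so that $\operatorname{Var}_\pm p(F)\le2R_n^{*2}$.

A nearly minimax estimator therefore lies within $CR_n^*$ of $E_\pm p(F)$ with probability at least $0.9$ under the respective mixture. By Step 4 these two events intersect. Thus the left side of (4.2) is at most $CR_n^*$. ∎

## 5. The estimator

Let $\mathscr G$ be the set of functions bounded by 1 that are constant on each interval of a partition of $[0,1]$ into $D=\lceil n^{1/\min(s,1)}\rceil$ equal parts. For a piece in Lemma 1, in its own coordinates, and for $j\ge3$, consider the functions

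$$x_j\mapsto\int\mathbf 1_U\,a\,g_1(\varphi)\prod_{l\ne1,j}g_l(x_l)\,dx_l,\qquad g_l\in\mathscr G.$$

Let $\mathscr D$ be the class of all these functions, for all pieces and all $j\ge3$. For $m=2$ it is empty and is not needed.

We use the following result of Tropp (2012). Let $B_i$ be matrices with at most $D$ rows and columns, with $\|\sum B_iB_i^\top\|\le V$ and $\|\sum B_i^\top B_i\|\le V$. Then, for independent uniform signs,

$$P\Big(\Big\|\sum\epsilon_iB_i\Big\|\ge t\Big)\le2De^{-t^2/(2V)}.\tag{5.1}$$

**Lemma 4.** *For every sample size $n'$ and every $f\in\mathscr F$,*

$$E_f\sup_{g\in\mathscr D}\Big(\frac1{n'}\sum_{i=1}^{n'}g(X_i)-\int gf\Big)^2\le\frac{C\log n}{n'}.$$

*Proof.* Fix a piece and take $j=3$. Symmetrize, and move the integral over $\theta=(x_4,\dots,x_m)$ outside the squared supremum by Jensen's inequality. For fixed $\theta$ write $y=x_2$, $u=x_3$ and

$$B_u(g_1,g_2)=\int(\mathbf 1_Ua)(y,u)\,g_1(\varphi(y,u))g_2(y)\,dy.$$

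It suffices to show, uniformly in $\theta$, that

$$E\sup_{g_1,g_2\in\mathscr G}\Big(\sum_i\epsilon_iB_{X_i}(g_1,g_2)\Big)^2\le Cn'\log n.\tag{5.2}$$

If $\varphi$ is constant, the left side is at most $E\int(\sum_i\epsilon_i(\mathbf 1_Ua)(y,X_i))^2dy\le Cn'$.

Otherwise $y\mapsto\varphi(y,u)$ is injective. Let $J(t,u)$ be the value of $1/|\partial_y\varphi|$ at the solution of $\varphi(y,u)=t$, and zero if there is none. Put

$$\pi(t)=\int J(t,u)\,du,\qquad W(y,u)=\mathbf 1_U(y,u)\frac{J(\varphi(y,u),u)}{\pi(\varphi(y,u))}.$$

Here $\pi$ is positive on the range of $\varphi$, and $\int J(t,u)\,dt\le1$. Since $|\partial_u\varphi|\le|\partial_y\varphi|$, we have $J(t,u)\le\sqrt2G_\theta(t)$. Lemma 2 gives

$$\iint W\,dy\,du=\iint\frac{J^2(t,u)}{\pi(t)}\,du\,dt\le\sqrt2\int G_\theta\le C.\tag{5.3}$$

Two applications of the Cauchy–Schwarz inequality yield

$$B_u(g_1,g_2)^2\le C\int g_1^2J(\cdot,u)\int g_2^2,\qquad B_u(g_1,g_2)^2\le C\int g_1^2\pi\int g_2^2W(\cdot,u).$$

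Condition on the sample. Give two copies of the space of step functions, modulo null functions, the Hilbert norms

$$\|g_1\|_*^2=\int g_1^2\Big(\pi+\frac1{n'}\sum_iJ(\cdot,X_i)\Big),\qquad\|g_2\|_{**}^2=\int g_2^2\Big(1+\frac1{n'}\sum_iW(\cdot,X_i)\Big).$$

Then

$$\sum_i\sup_{\|g_2\|_{**}\le1}B_{X_i}(g_1,g_2)^2\le Cn'\|g_1\|_*^2,\qquad\sum_i\sup_{\|g_1\|_*\le1}B_{X_i}(g_1,g_2)^2\le Cn'\|g_2\|_{**}^2.$$

In orthonormal bases, these are the two hypotheses of (5.1) with $V=Cn'$. The norm of $\sum\epsilon_iB_{X_i}$ therefore has conditional second moment at most $Cn'\log n$. On $\mathscr G$ we have $\|g_1\|_*^2\le2$ and $\|g_2\|_{**}^2\le\|1\|_{**}^2$. The last quantity has bounded expectation by (5.3). This proves (5.2). ∎

Split the observations into four auxiliary samples of size $n'=\lfloor n/\log n\rfloor$ and a main sample of size $n-4n'$. Below, *error* means root mean squared error. For dyadic $t$, let $\Pi_t$ be the $L_2$-projection onto piecewise polynomials of degree at most $d$ on the grid of width $t$. Its kernel is bounded by $C/t$ and vanishes unless both arguments lie in the same grid interval. Moreover, $\|g-\Pi_tg\|_\infty\le Ct^s\|g\|_{(s)}$.

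Put $\delta=h^{s/2}$. Estimate $\Pi_hf$ empirically from the first auxiliary sample, and let $\tilde f$ be a nearest element of $\mathscr F$ in supremum norm. By Bernstein's inequality, outside an event of probability at most $\exp(-n^c)$,

$$e=f-\tilde f\in\mathscr E=\{g:\|g\|_{(s)}\le2L,\ \|g\|_\infty\le\delta\}.$$

All statistics below are bounded by a power of $n$, so the exceptional event is negligible. We condition on $\tilde f$ and assume $e\in\mathscr E$.

**Lemma 5.** *Let $\lambda$ be a known signed measure with $|\lambda|\le\mu$, and let $g$ be its density on $B_n^c$, extended by zero. There is an estimator of $\int e\,d\lambda$, based on the main sample, whose deviation is the centered sample mean of $g$ plus a term of $L_2$-norm at most $Ch^s\mu(B_n)$. Its error is at most $C\ell_n$.*

*Proof.* The integral $\int\tilde f\,d\lambda$ is known. Estimate $\int gf$ by the sample mean of $g$. On $B_n$, integrate the empirical estimator of $\Pi_hf$, whose error for $f(x)$ is at most $Ch^s$ at every $x$. Now use Minkowski's inequality and (3.1). ∎

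**Lemma 6.** *Let $\lambda$ be a known signed measure with $|\lambda|\le\sigma_{jl}$. Then $\iint e(x)e(y)\,d\lambda$ can be estimated from the third and fourth auxiliary samples with error at most $C(\rho_2(n)+\delta\ell_n)\log^6n$.*

*Proof.* Put $D_1=\Pi_1$ and $D_t=\Pi_t-\Pi_{2t}$ for $t<1$. Up to $O(1/n)$, the target is the sum of the integrals $\iint D_{h_1}e(x)D_{h_2}e(y)\,d\lambda$ over the $O(\log^2n)$ dyadic pairs $h_1,h_2\ge n^{-1/s}/2$. Fix one pair. We have $\|D_{h_i}e\|_\infty\le Ca_i$ with $a_i=\min\{h_i^s,\delta\}$.

The grid cells of $\sigma_{jl}$-mass below $h_1h_2/n$ have total mass at most $1/n$, and we discard them. Sort the other cells into $O(\log n)$ classes in which the masses differ by at most a factor 2. Split each class by Lemma 3. In total there are $O(\log^5n)$ integrals over 2-chains.

Consider one such chain $\mathcal C$, with parameters $N,H_1,H_2$ and mass $M$. Its integral is at most $CMa_1a_2$ in absolute value. It also has an unbiased estimator, obtained by estimating $D_{h_1}f$ and $D_{h_2}f$ empirically from the two samples. The deviation of this estimator is a sum of three terms. One is a doubly centered two-sample average of

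$$K(x',y')=\iint_{\mathcal C}D_{h_1}(x,x')D_{h_2}(y,y')\,d\lambda.$$

The other two are the centered sample means of

$$K_1(x')=\iint_{\mathcal C}D_{h_1}(x,x')D_{h_2}e(y)\,d\lambda$$

and of its counterpart in $y'$.

Each cell of $\mathcal C$ has mass at most $2Mh_1h_2/(Nv)$, and each column contains at most $H_2/h_2$ of these cells. Hence

$$\|K\|_\infty\le\frac{CM}{Nv},\quad\|K\|_1\le CM,\quad\|K_1\|_\infty\le\frac{CMa_2}{NH_1},\quad\|K_1\|_1\le CMa_2.$$

Since $n/n'\le C\log n$, the error of the unbiased estimator is at most

$$CM\log n\,\big\{(n^2Nv)^{-1/2}+a_2(nNH_1)^{-1/2}+a_1(nNH_2)^{-1/2}\big\}.$$

Use this estimator if the expression in braces is below $a_1a_2$, and use zero otherwise. We have $a_i\le H_i^s$, and the two projections of $\mathcal C$ are 1-chains of mass at least $M$. Taking the minimum with $a_1a_2$ term by term bounds the error by $C(\rho_2(n)+\delta\rho_1(n))\log n$. Sum over the chains and use (3.3). ∎

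We now combine these estimators. Expanding (2.1) gives

$$p(f)=p(\tilde f)+\int e\,d\mu_{\tilde f}+\sum_{|J|\ge2}\int\prod_{j\in J}e(x_j)\prod_{j\notin J}\tilde f(x_j)\,d\sigma,\tag{5.4}$$

where $J$ runs over subsets of $\{1,\dots,m\}$. The first term is known, and we estimate the second by Lemma 5.

For the remaining terms, let $P'$ be the empirical measure of the second auxiliary sample. Choose $\hat e$ in the compact set $\mathscr E$ as a measurable minimizer of

$$\sup_{g\in\mathscr D}\Big|P'g-\int g\,(\tilde f+\hat e)\Big|.$$

Since $e$ is a competitor, Lemma 4 shows that $\Xi=\sup_{g\in\mathscr D}|\int g(\hat e-e)|$ has $L_2$-norm at most $Cn^{-1/2}\log n$.

Fix $J$ and a piece from Lemma 1, in its own coordinates. Replace $e(x_j)$ by $\hat e(x_j)$ for $j\in J\setminus\{1,2\}$, one index at a time. At each step the other factors are within $O(1/n)$ of bounded multiples of elements of $\mathscr G$. Because $|J|\ge2$, one of them is bounded by $\delta$. So each step changes the integral by at most $C(\delta\Xi+1/n)$. Given $\tilde f$ and $\hat e$, three cases remain.

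- If $J$ contains neither 1 nor 2, the new integral is known.
- If $J$ contains exactly one of them, it is $\int e\,d\lambda$ with a known $\lambda$ and $|\lambda|\le C\delta\mu$. Lemma 5 estimates it with error at most $C\delta\ell_n$.
- If $J$ contains both, Lemma 6 applies after division by a constant.

Let $\hat p$ be the resulting estimator of (5.4). Its leading deviation is the centered mean of $\psi_{\tilde f,n}$ over the main sample. We have $|\psi_{\tilde f,n}-\psi_{f,n}|\le C\delta w_n$, and passing from the main sample to all $n$ observations costs $O(\ell_n/\sqrt{\log n})$. This proves the following expansion.

**Proposition 2.** *Uniformly over $f\in\mathscr F$,*

$$\big(E_f(\hat p-p(f)-S_n(f))^2\big)^{1/2}\le Ch^s\mu(B_n)+C\rho_2(n)\log^6n+o(\ell_n).$$

## 6. Proofs of Theorems 1 to 3

*Proof of Theorem 1.* The upper bound follows from Proposition 2, from $\psi_{f,n}\le Cw_n$ and from (3.1).

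For the lower bound, by Proposition 1 it remains to compare (4.1) with $\ell_n$. For $\beta<1/2$ use the largest term of the sum and (2.2). For $\beta>1/2$ use $\sum\mu(I)^2\ge ch$. For $\beta=1/2$ the expansion of $w$ gives

$$\sum_I\mu(I)^2\ge ch\sum_{2\le j\le h^{-1/2}}j^{-1}|\log(jh)|^{2r}\ge ch(\log n)^{2r+1}.$$

Now let $s>1/4$, and choose $\eta>0$ with $2s(1-\eta)>1/2$. Take a 2-chain with $H_1\le H_2$. If $H_2\le n^{\eta-1}$, its weight is at most $Cn^{-2s(1-\eta)}$. Otherwise, projecting on the first coordinate bounds its weight by $\rho_1(n^{1+\eta})\le C\ell_{n^{1+\eta}}$. Both bounds are at most $n^{-c}\ell_n$. ∎

*Proof of Theorem 2.* Proposition 2, (3.2) and $h^s\asymp(nh)^{-1/2}$ give (2.4). In the rest of the proof, constants may depend on $f_0$. Positivity of $f_0$ gives $\psi_{f_0}\asymp w$, so the assumptions imply $V_n\asymp n\ell_n^2$. By (3.2), $\|\psi_{f_0,n}\|_\infty^2=o(nV_n)$, and Lindeberg's theorem gives asymptotic normality. The inequality

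$$|\psi_f-\psi_{f_0}|\le C\|f-f_0\|_\infty\,w\tag{6.1}$$

and (2.4) bound the upper limit of the normalized risk of $\hat p$ by $1+C\varepsilon$.

To prove (2.5), let $k_h$ be a smooth, compactly supported probability kernel with bandwidth $h$, and extend $\psi_{f_0,n}$ by zero. We claim that

$$\|k_h*\psi_{f_0,n}-\psi_{f_0,n}\|_2^2=o(V_n).\tag{6.2}$$

If $f_0$ is replaced by a polynomial $f_1$, then $\psi_{f_1}$ is definable and hence piecewise monotone. The total variation of $\psi_{f_1,n}$ is then $O(\|w_n\|_\infty)$, and the left side of (6.2) is $O(h\|w_n\|_\infty^2)=o(V_n)$. The claim follows by uniform approximation of $f_0$, using (6.1) and (3.2).

Let $\xi_n$ be $k_h*\psi_{f_0,n}$ centered under $f_0$. For fixed $K$ put

$$f_t=f_0\big(1+t\xi_n/\sqrt{nV_n}\big),\qquad|t|\le K.$$

By (3.2), $\|f_t-f_0\|_{(s)}\le CKh^{-s}\|w_n\|_\infty/\sqrt{nV_n}\to0$. So $f_t$ eventually lies in the set in (2.5). By (6.2), the Fisher information of the sample for $t$ tends to 1 uniformly. Also $\int_{B_n}|\xi_n|\,d\mu=o(V_n)$ by (3.2). With (6.1) and (6.2) this gives, uniformly in $t$,

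$$\frac d{dt}p(f_t)=\frac1{\sqrt{nV_n}}\int\xi_nf_0\,d\mu_{f_t}=(1+o(1))\sqrt{V_n/n}.$$

The van Trees inequality (Gill and Levit, 1995) with the squared cosine prior on $[-K,K]$ bounds the left side of (2.5) from below by $1/(1+\pi^2/K^2)$. Let $K\to\infty$. ∎

*Proof of Theorem 3.* It suffices to treat the 2-chains in one pair of coordinates. Write $\rho(n)$ for the supremum of their weights.

We first replace integrals by subanalytic functions. For a bounded nonnegative subanalytic function $F(x,\theta)$ with $x\in[0,1]$, the function

$$F^\sharp(\theta)=\sup_{t>0}t\,|\{x:F(x,\theta)\ge t\}|$$

is subanalytic. Integration over $t$ shows that $F^\sharp\le\int F\,dx\le C_\varepsilon(F^\sharp)^{1-\varepsilon}$ for every $\varepsilon\in(0,1)$. By iteration and Jensen's inequality, multiple integrals also have subanalytic minorants with this property.

Let $M(x,y,H_1,H_2)$ be such a minorant for the $\sigma_{jl}$-mass of $[x-H_1,x+H_1]\times[y-H_2,y+H_2]$. Let $a(H_1,H_2,\tau)$ be such a minorant for the area of $\{(x,y)\in[0,1]^2:M\ge\tau\}$. Let $Z$ be the set of positive triples $(u,v,a)$ with $v=H_1H_2$, $a=a(H_1,H_2,\tau)$ and $u=\tau a/v$, for $H_1,H_2\le1$ and $\tau>0$. This set is subanalytic and does not depend on $n$ or $s$. It is bounded, because $\tau a\le\iint M\le Cv$. We claim that

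$$\max\{n^{-1},\rho(n)\}=n^{o(1)}Q(n),\qquad Q(n)=\max\Big\{n^{-1},\ \sup_Zu\min\{v^s,n^{-1}a^{-1/2}\}\Big\}.\tag{6.3}$$

On both sides only $v\ge cn^{-1/s}$ matters. Take a chain of weight at least $1/n$, discard its rectangles of mass below $v/(2n)$, and sort the others dyadically by mass. One class, with $N'$ rectangles of mass between $\tau_0$ and $2\tau_0$, carries a fraction $c/\log n$ of the mass. It yields a point of $Z$ with $\tau\ge n^{-o(1)}\tau_0$ and $a\ge n^{-o(1)}N'v$. Conversely, a point of $Z$ yields at least $ca/v$ cells of mass at least $c\tau$ in a dyadic grid with sides comparable to $H_1,H_2$. By Lemma 3, a fraction $c/\log^2n$ of these cells form a chain, whose rectangles have area at least $cv$. Since $(\tau a/v)\min\{v^s,n^{-1}a^{-1/2}\}$ increases with $a$, these two observations prove (6.3).

Consider the logarithmic limit set of $Z$. It consists of all limits $(U,V,W)$ of $-(\log u,\log v,\log a)/\log n$ along sequences in $Z$ and real $n\to\infty$. For a subanalytic set this is a finite union of polyhedral cones (Alessandrini, 2013). Here it lies in the nonnegative orthant. The bounded function $-\log Q(n)/\log n$ is definable, so it converges. By compactness its limit is the infimum of

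$$U+\max\{sV,1-W/2\}$$

over the logarithmic limit set.

Let $\theta$ be the minimum of 1 and the ratios $(U+sV)/(W/2+sV)$ over the finitely many generators of the cones with $V+W>0$. The value $\theta$ is attained at the origin or on the ray of a generator. On the other hand, $U+sV\ge\theta(W/2+sV)$ holds throughout each cone, so

$$U+\max\{sV,1-W/2\}\ge U+(1-\theta)sV+\theta(1-W/2)\ge\theta.$$

Thus $Q(n)=n^{-\theta+o(1)}$, and Theorem 1 completes the proof. ∎

## 7. Examples

*Proof of Theorem 4.* By Dirichlet's integral, the $j$-th marginal of $\sigma$ has density proportional to $(z-x^{\nu_j})_+^{b-1}$ with $b=\sum_{l\ne j}1/\nu_l$. Hence $\beta=\min\{1,\gamma_1\}$ and $r=0$. Similarly, $\sigma_{jl}$ has density proportional to $(z-x^{\nu_j}-y^{\nu_l})_+^{\gamma-1}$ with $\gamma=\sum_{i\ne j,l}1/\nu_i\ge\gamma_2$. For $m=2$ we have $\gamma=0$, and this is replaced by the measure $\sigma$ on the curve.

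If $\gamma\ge1$, the density is bounded and every chain has weight $O(1/n)$. Let $\gamma<1$. By symmetry consider the part of the support where $y^{\nu_l}\le x^{\nu_j}$. Cut it into the sets $\Omega_t$ on which $t/2<z-x^{\nu_j}\le t$, with $t$ dyadic. The set $\Omega_t$ lies in a rectangle with sides $Ct$ and $t^{1/\nu_l}$. Rescale this rectangle to the unit square. The function $(z-x^{\nu_j}-y^{\nu_l})/t$ is then monotone in each variable, and where it is small on $\Omega_t$ both partial derivatives are bounded away from zero.

Given a chain, let $\eta'\le\eta$ be the two numbers $\min\{1,H_1/t\}$ and $\min\{1,H_2/t^{1/\nu_l}\}$. Integrating first along the longer rescaled side shows that each rectangle has mass at most $Ct^{\gamma_1}\eta'\eta^{\gamma_2}$ in $\Omega_t$. At most $\min\{N,C/\eta\}$ rectangles meet $\Omega_t$, and $v\ge t^2\eta'\eta$.

For $2s/(2s+1)\le\theta\le1$ put $\kappa=\theta/2-s(1-\theta)\in[0,1/2]$. Then

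$$\min\{v^s,(n^2Nv)^{-1/2}\}\le n^{-\theta}N^{-\theta/2}v^{-\kappa}.$$

So $\Omega_t$ contributes to the weight at most

$$Cn^{-\theta}\,t^{\gamma_1-2\kappa}\,\eta^{\theta/2+\gamma_2-2\kappa}.\tag{7.1}$$

The exponent of $\eta$ is nonnegative if $\theta\le\alpha_2$. The exponent of $t$ is positive if $\theta<(2s+\gamma_1)/(2s+1)$, a number larger than $\alpha_1$. For such $\theta$, summation over $t$ gives $\rho_2(n)\le Cn^{-\theta}$.

If $\alpha_1<\alpha_2$, we can choose $\theta>\alpha_1$, and (2.3) follows. Otherwise take $\theta=\alpha_2$. For the matching lower bound, use $N\asymp1/H$ squares of side $H=n^{-2/(4s+1)}$, centered on a compact arc of $x^{\nu_1}+y^{\nu_2}=z$ in the open quadrant. Each has mass of order $H^{1+\gamma_2}$, so $\rho_2(n)\ge cH^{2s+\gamma_2}=cn^{-\alpha_2}$. Now apply Theorem 1. ∎

Finally, we show that regularity of $z$ cannot be dropped from Theorem 1. Take $m=4$, the critical value $z=0$ and

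$$q(x)=(x_1-x_3)^2+(x_2-x_3)^2-x_4^8.$$

In polar coordinates for $(x_1-x_3,x_2-x_3)$, the level set has radius $x_4^4$. The measure $\sigma$ is one half of Lebesgue measure in $x_3$, $x_4$ and the angle, restricted to the cube. It is finite. By dominated convergence, the density of $q(X_1,\dots,X_4)$ is continuous at zero, with value (2.1).

The one-dimensional marginals of $\sigma$ have bounded densities, so $\ell_n=n^{-1/2}$. The two-dimensional marginals have densities at most $C|x-y|^{-3/4}$. The calculation leading to (7.1), with $t=1$ and $\gamma_2=1/4$, gives $\rho_2(n)\le Cn^{-1/2}$.

Now take $N\asymp1/H$ cubes of side $H=n^{-3/(6s+2)}$ along the diagonal in the first three coordinates. They form a 3-chain of mass at least $cH^{1/4}$. Proposition 1 gives

$$R_n\ge cH^{3s+1/4}=cn^{-(9s+3/4)/(6s+2)}.$$

For $s<1/24$ this exceeds $\ell_n+\rho_2(n)$ by a power of $n$.
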